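# Going Below the Statistical Query Bound for $k$-Parity Problems with Sign Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the parity of $k$ out of $d$ uniform bits is a standard test for gradient-based training. For two-layer fully-connected networks, the best known guarantees use $\tilde O(d^k)$ scalar gradient queries, which is the order of the Statistical Query (SQ) lower bound. We show that sign stochastic gradient descent (sign SGD) can remove $k$ from the exponent. We train a two-layer sine network of width $O(d)$ from an i.i.d. initialization, using a hyperparameter schedule that depends on neither the data nor $k$. For every $k\le d$, training reaches zero test error with $\tilde O(d^2)$ fresh examples and $\tilde O(d^4)$ scalar queries. If one batch is reused, $\tilde O(d)$ distinct examples suffice. The proof shows that the two layers together carry out a randomized Gaussian elimination over $\mathbb F_2$. To our knowledge, this is the first guarantee below the SQ bound for uniform parities on a fully-connected network with i.i.d. initialization.

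## 1 Introduction

In the $k$-parity problem, a learner sees uniform points of $\{-1,1\}^d$, each labeled by the product of $k$ unknown coordinates. Gaussian elimination finds these coordinates in polynomial time (Helmbold et al., 1992). In contrast, an SQ algorithm with constant tolerance needs $\Omega(\binom dk)$ queries, which is $\Omega(d^k)$ for fixed $k$ (Blum et al., 1994; Kearns, 1998). Parities are therefore a natural place to compare neural network training with general efficient learning.

Guarantees for fully-connected networks have approached the SQ bound and stopped there. Barak et al. (2022) proved that $\tilde O(d^{k+1})$ examples suffice. Kou et al. (2024) reduced this to $\tilde O(d^{k-1})$ at width $2^{\Theta(k)}$, using sign SGD with a dead zone and weight decay. They count one partial derivative on one example as one scalar query, which gives a total of $\tilde O(d^k)$. Singh et al. (2026) trade width against gradient precision at the same total cost.

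Small-batch SGD is not an SQ algorithm, and Abbe and Sandon (2020) showed that it can learn parities in polynomial time. Their network, however, has memory and computation modules built into its wiring and initial weights. Kou et al. (2024) left open whether a more standard architecture can go below the SQ bound. We study the following form of their question:

> *Can sign SGD on a randomly initialized two-layer fully-connected network learn $k$-parities with far fewer than $d^k$ queries?*

We prove that it can, with an exponent that does not depend on $k$.

### 1.1 Our Contributions

**Theorem 1.1 (Informal).** There is a hyperparameter schedule, depending only on $d$, under which online sign SGD on a two-layer fully-connected sine network of width $O(d)$ learns any parity exactly, with high probability. It uses $O(d)$ iterations, $\tilde O(d^2)$ examples and $\tilde O(d^4)$ scalar queries.

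This improves the main theorem of Kou et al. (2024) in three ways.

- The query complexity falls from $\tilde O(d^k)$ to $\tilde O(d^4)$. This is below the SQ bound for every fixed $k\ge5$, and exponentially below it for $k=d/2$.
- The online sample complexity falls from $\tilde O(d^{k-1})$ to $\tilde O(d^2)$, a gain for $k\ge4$. With one reused batch it is $\tilde O(d)$, a gain for $k\ge3$.
- The restriction $k=O(\sqrt d)$ is removed, and $k$ need not be known.

In exchange, we use $O(d)$ neurons and iterations, a sine activation, the squared loss, and a designed schedule for both layers.

**Notation.** We write $[N]=\{1,\dots,N\}$ and set $\operatorname{sign}(0)=0$. Scalar functions act on vectors entrywise. The indicator vector of a set $A$ is $\mathbf 1_A$. For $u$ in $\mathbb Z^d$ or $\mathbb F_2^d$, let $\chi_u(x)=\prod_{j:\,u_j\text{ odd}}x_j$. Arithmetic on vectors in $\mathbb F_2^d$, including inner products, is modulo 2. The symbol $\tilde O$ hides logarithmic factors.

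## 2 Related Work

**$k$-parity Problem.** For $k=2$, Glasgow (2024) obtained $\tilde O(d)$ examples with SGD on a ReLU network. Table 1 lists results for general $k$. Polynomial bounds are also known after changing the problem. Examples include non-uniform inputs (Daniely and Malach, 2020), inputs from a random walk (Cornacchia et al., 2026), and intermediate supervision (Tsilivis et al., 2026). Abbe et al. (2025) learn parities of degree $d-O(1)$, a class of polynomial size. We keep independent uniform inputs and allow every degree.

| | Activation | Algorithm | Width | Examples | Scalar queries |
|---|---|---|---|---|---|
| Barak et al. (2022) | ReLU | SGD | $2^{\Theta(k)}$ | $d^{k+1}$ | $d^{k+2}$ |
| Edelman et al. (2023) | ReLU | SGD | $(d/s)^k$ | $s^{k-1}d^2$ | $d^{k+3}/s$ |
| Suzuki et al. (2023) | tanh variant | Langevin dynamics | $e^{O(d)}$ | $d$ | $e^{O(d)}$ |
| Kou et al. (2024) | $z^k$ | sign SGD | $2^{\Theta(k)}$ | $d^{k-1}$ | $d^k$ |
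| Singh et al. (2026) | tanh | gradient oracle | $d^{k-1-\alpha}$ | $d^\alpha$ | $d^k$ |
| **Ours, online** | sin | sign SGD | $d$ | $d^2$ | $d^4$ |
| **Ours, one reused batch** | sin | sign SGD | $d$ | $d$ | $d^4$ |

*Table 1: Dependence on $d$ for fixed $k$ and accuracy, up to logarithms. Here $s$ is the sparsity of the initialization and $0<\alpha<k-1$. An oracle tolerance $\tau$ is counted as $\tau^{-2}$ examples.*

**SGD beyond Statistical Queries.** The closest results are those of Abbe and Sandon (2020) and Abbe et al. (2021), who emulate general learning algorithms on specially constructed networks. We share their central observation that a small-batch gradient carries information about individual examples. In our construction, the only designed components are the initialization law and a sequence of scalar hyperparameters shared by each layer.

Known lower bounds concern other settings. Abbe and Boix-Adserà (2022) treat noisy population gradients, and SGD with noisy labels. Barzilai and Shamir (2026) treat vanilla SGD with a small fixed step size. The leap conjecture of Abbe et al. (2023) predicts about $d^{k-1}$ examples for plain online SGD. We do not refute it, but our theorem shows that it does not extend to sign SGD with arbitrary schedules.

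## 3 Problem Setup

**Definition 3.1 ($k$-parity).** Fix $A\subseteq[d]$ with $|A|=k\ge1$. An example is a pair $(x,y)$ with $x\sim\mathrm{Unif}\{-1,1\}^d$ and $y=\prod_{j\in A}x_j$. The learner receives independent examples and must recover $A$ and predict $y$.

**Two-layer Neural Networks.** We use

$$f(x)=\sum_{r=1}^m a_r\sin(\langle w_r,x\rangle+b_r),$$

and write $W$ for the matrix with rows $w_r$. All scales are expressed through

$$\kappa=\frac1{100md}.$$

The parameters are initialized independently. Each $w_{r,j}$ is $0$ with probability $1/2$, and $\pm\pi/2$ with probability $1/4$ each. Each $a_r$ is $0$. Each bias is $b_r=\kappa^5\ell_r$, where the *level* $\ell_r$ is uniform on $[m]$. The biases are not trained.

**Algorithm.** On a batch $S$, the loss is $L=\frac1{2|S|}\sum_{(x,y)\in S}(f(x)-y)^2$. Let $\operatorname{sign}_\rho(g)=\operatorname{sign}(g)\mathbb 1\{|g|\ge\rho\}$. One iteration updates both layers $\theta\in\{W,a\}$ simultaneously by

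$$\theta\leftarrow\gamma\theta-\eta\operatorname{sign}_\rho\big(\nabla_\theta L+\mu\theta\big).\tag{1}$$

Here $\eta$ is the step size and $\gamma=1-\eta\lambda\in[0,1]$ is the weight decay factor. This is the update rule of Kou et al. (2024), applied to a loss with ridge penalty $\mu\|\theta\|_2^2/2$.

Each layer has its own tuple $(\gamma,\eta,\mu,\rho)$ at each iteration. We write "frozen" when a layer is unchanged, and "decay $\gamma$" when $\rho=\infty$, so that $\theta\leftarrow\gamma\theta$.

Training consists of rounds $t=1,\dots,m/2$, followed by a readout. Round $t$ sets $\ell=m+1-t$ and performs the eight iterations in Table 2.

| Step | Batch size | First layer $W$ | Second layer $a$ |
|---|---|---|---|
| 1 | 1 | frozen | $(0,\ \kappa,\ 0,\ \kappa^5/4)$ |
| 2 | 1 | decay $2\kappa^6/\pi$ | $(0,\ \kappa,\ 2/\kappa,\ 2)$ |
| 3 | 1 | frozen | $(1,\ \kappa^{-2},\ 0,\ (\ell-\frac12)\kappa^5)$ |
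| 4 | 1 | frozen | $(1,\ \kappa^{-2},\ 0,\ (\ell+\frac12)\kappa^5)$ |
| 5 | 1 | $(0,\ \kappa,\ \kappa^{-9},\ \frac12\kappa^{-3})$ | $(1,\ 2\kappa^{-2},\ 1,\ \frac32\kappa^{-2})$ |
| 6 | $B$ | $(1,\ \kappa,\ 0,\ \frac12)$ | decay $0$ |
| 7 | 1 | $(1,\ 2\kappa,\ 1,\ \frac32\kappa)$ | frozen |
| 8 | 1 | $(0,\ \frac\pi2,\ 1,\ \frac12\kappa)$ | frozen |

*Table 2: The tuples $(\gamma,\eta,\mu,\rho)$ in one round.*

The readout freezes $W$ and uses batches of size one. For an integer $Q$ specified below, the second layer uses:

- (R1) $(0,\kappa,0,\kappa^5/4)$ once;
- (R2) $(1,\kappa,2/\kappa,2)$ for $Q$ iterations;
- (R3) $(0,\kappa,4/\kappa,2)$ once, and then $(0,2\kappa^{-5},4/\kappa,2)$ once.

In the *online* version, every batch is fresh. In the *reuse* version, one batch of size $B$ is drawn in advance and used in step 6 of every round. All other batches are fresh.

**Remark 3.2.** Schedules in which weight decay erases earlier weights appear in Daniely and Malach (2020) and Barak et al. (2022). The use of a dead zone to remove sampling noise exactly is due to Kou et al. (2024). Here the dead zone also compares two signs in step 2 and reduces weights modulo 2 in step 7.

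## 4 Main Results

We first describe the neurons that training will find. It is well known that one sinusoidal neuron can represent a parity; see, for example, Barak et al. (2022).

**Proposition 4.1.** Suppose $w_r=\frac\pi2u_r$ with $u_r\in\{-1,0,1\}^d$. Then, for all $x\in\{-1,1\}^d$,

$$\sin(\langle w_r,x\rangle+b_r)=c_r\chi_{u_r}(x),\qquad c_r:=\sin\Big(\frac\pi2\sum_ju_{r,j}+b_r\Big),$$

and $0.9\kappa^5\le|c_r|\le1$.

*Proof.* The identity holds at the all-ones input. Flipping $x_j$ shifts the argument of the sine by $\pm\pi u_{r,j}$, so it multiplies both sides by $(-1)^{u_{r,j}}$. The bounds follow from $|c_r|\in\{\sin b_r,\cos b_r\}$ and $\kappa^5\le b_r\le1/100$. ∎

For such a neuron, define its *error vector* and its *verdict* on $x$ by

$$p_r=(u_r+\mathbf 1_A)\bmod2\in\mathbb F_2^d,\qquad s_r(x)=\operatorname{sign}(c_r)\chi_{p_r}(x).$$

The verdict is the sign of the neuron's output times the label. We call the neuron *good* if $p_r=0$, that is, if $w_r$ has support $A$. A good neuron has a constant verdict. For any other neuron, the verdict on a random input is a uniform sign.

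**Condition 4.2.** Let $d\ge2$ and $\delta\in(0,1/2)$. For a sufficiently large absolute constant $C$:

- The width $m$ is a multiple of 4, and $m\ge C(d+\log(1/\delta))$.
- The large batch size satisfies $B\ge Cd\log^3(m/\delta)$.
- The readout length is $Q=\lceil\log_2(4m/\delta)\rceil$.

The width provides enough rounds to eliminate $d$ dimensions. The batch size allows one gradient step to pass a $d$-dimensional weight vector between neurons. No requirement involves $k$.

**Theorem 4.3.** Assume Condition 4.2 and fix any nonempty $A\subseteq[d]$. Run either version of the algorithm for its $T=4m+Q+3$ iterations. With probability at least $1-\delta$, there is $\Gamma\ge m/4$ such that the trained network satisfies

$$f(x)=\Gamma\prod_{j\in A}x_j\qquad\text{for all }x\in\{-1,1\}^d.$$

Moreover, on this event, $w_r$ has support $A$ whenever $a_r\ne0$.

The online version uses $n=\frac m2(B+7)+Q+3$ examples. The reuse version uses $B+\frac72m+Q+3$ distinct examples. Both make at most $m(d+1)n$ scalar queries. For $\delta\ge1/\mathrm{poly}(d)$ and the smallest admissible $m$ and $B$, these three counts are

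$$O(d^2\log^3d),\qquad O(d\log^3d),\qquad O(d^4\log^3d).$$

**Remark 4.4 (The SQ bound and precision).** The SQ bound covers algorithms that work from approximate population gradients. Steps 1 and 2 depend on individual examples, so the bound does not apply. The algorithm does not need exponentially accurate gradients. Every threshold comparison used in the proof has slack at least $\kappa^5/4$. The theorem therefore still holds if each coordinate of each batch gradient is perturbed by less than $\kappa^5/4$, in any way that depends on the history so far.

**Remark 4.5 (Width).** Raz (2016) proved that a one-pass learner with fewer than $d^2/25$ bits of memory needs $2^{\Omega(d)}$ uniform examples to identify a uniformly random parity. Consider any online training method that handles all $k$ with polynomially many examples and keeps $O(\log d)$ bits per parameter. It must have width $\Omega(d/\log d)$. Our width is thus optimal up to a logarithm among such methods. This argument gives no lower bound for fixed $k$.

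## 5 Overview of Proof Technique

Call the network *standard* if $a=0$ and $W=\frac\pi2U$ with $U\in\{-1,0,1\}^{m\times d}$. The initial network is standard, and each round returns it to this form. A round has three parts.

1. Steps 1–2 give a small output weight to each neuron whose verdicts on two examples disagree.
2. Steps 3–5 give a large output weight to the *pivots* $P_t=\{r:\ell_r=m+1-t\}$. They also place $W$ at a scale where the sine is nearly linear.
3. In step 6, the pivots dominate the residual. With a single pivot, the gradient step adds its weight vector, up to sign, to every other neuron marked in part 1. Steps 7–8 reduce the result modulo 2 and restore the scale.

We analyze these row operations first without sampling noise, and then show that sign SGD performs them exactly. The proofs are in the appendix.

### 5.1 Warmup: The Population Process

Let $(x_{t,i},y_{t,i})$ be the example in step $i\le3$ of round $t$. In terms of the vectors $u_r$ at the start of the round, set

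$$e_r=\frac{s_r(x_{t,2})-s_r(x_{t,1})}2\in\{-1,0,1\},\qquad h_t=y_{t,3}\sum_{r\in P_t}u_r\in\mathbb Z^d.\tag{2}$$

Let $\operatorname{fold}$ send $\pm2$ to $0$ and fix $-1,0,1$. The row operation is

$$u_r\leftarrow\operatorname{fold}\big(u_r-e_r\operatorname{sign}(h_t)\big).\tag{3}$$

The *population process* starts from the network's initialization. In round $t$, it applies (3) to the neurons outside $P_1\cup\dots\cup P_t$ and stops tracking the others. It does not involve the large batches. The neurons tracked to the end form the set $\mathcal R=\{r:\ell_r\le m/2\}$.

Let $z_t\in\mathbb F_2^d$ indicate the coordinates where $x_{t,1}$ and $x_{t,2}$ differ. It is uniformly distributed, and $e_r\equiv\langle p_r,z_t\rangle\pmod2$. Put $v_t=\operatorname{sign}(h_t)\bmod2$. Then (3) acts linearly on error vectors:

$$p_r\leftarrow M_tp_r,\qquad M_t=I+v_tz_t^\top\in\mathbb F_2^{d\times d}.\tag{4}$$

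Whatever $v_t$ is, a good neuron stays good and the rank of $M_t\cdots M_1$ cannot grow. Rounds with no pivot or several pivots are therefore harmless. Two consecutive rounds with one pivot each lower a nonzero rank with constant probability. This gives the following lemma.

**Lemma 5.1.** Under Condition 4.2, with probability at least $1-\delta/4$, we have $|\mathcal R|\ge m/4$ and every neuron in $\mathcal R$ is good at the end of the population process.

### 5.2 Stochastic Sign Gradient Descent

Let $\Sigma_t=\frac1B\sum xx^\top$, where the sum is over the batch in step 6 of round $t$. The next lemma is deterministic.

**Lemma 5.2.** Under Condition 4.2, a network that is standard before round $t$ is standard after it. Define $e_r$ and $h_t$ by (2) from the network's weights. If

$$\|\Sigma_th_t-h_t\|_\infty\le1/4,\tag{5}$$

then every neuron outside $P_t$ is updated exactly by (3).

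**Lemma 5.3.** Under Condition 4.2, in either version of the algorithm, the vectors $h_t$ of the population process satisfy (5) in all rounds with probability at least $1-\delta/2$.

These two lemmas imply that the network follows the population process on $\mathcal R$. The former pivots may not be good, and the readout removes those that are not.

**Lemma 5.4.** Under Condition 4.2, start the readout from any standard network. With probability at least $1-\delta/4$, it ends with $a_r=2\kappa^{-5}\operatorname{sign}(c_r)$ for every good neuron and $a_r=0$ for every other neuron.

## 6 Conclusion and Future Work

Sign SGD on a two-layer fully-connected network with i.i.d. initialization can learn every parity in polynomial time. A schedule of scalar hyperparameters is enough to take the query complexity from $\tilde O(d^k)$ to $\tilde O(d^4)$.

It remains open whether a similar result holds with constant hyperparameters, or for plain SGD on ReLU networks. It is also open whether the SQ bound can be passed for fixed $k$ at a width independent of $d$.

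# Appendix

## Limitations

- The schedule is designed by hand and spans polynomially separated scales. The theorem makes no claim about commonly used schedules.
- The labels must be noiseless. A polynomial bound for all $k$ under constant label noise would solve the problem of learning parity with noise.
- The query bound does not improve on $\tilde O(d^k)$ for $k\le4$. For fixed $k$, Kou et al. (2024) use fewer neurons and iterations.
- The margin $\Gamma$ is not normalized, and the final output weights are polynomially large.

## A Preliminary Lemmas

For $i\in[m/4]$, call the pair of rounds $(2i-1,2i)$ *simple* if $|P_{2i-1}|=|P_{2i}|=1$. Let $N$ be the number of simple pairs. It depends only on the levels.

**Lemma A.1.** Under Condition 4.2,

$$\mathbb P(N<m/64)\le e^{-m/8192},\qquad\mathbb P(|\mathcal R|<m/4)\le e^{-m/8},\qquad\mathbb P\big(\max_t|P_t|\ge Q\big)\le\delta/4.$$

*Proof.* A given pair is simple with probability

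$$\frac{m(m-1)}{m^2}\Big(1-\frac2m\Big)^{m-2}\ge\Big(1-\frac1m\Big)e^{-2}\ge\frac18,$$

where we used $(1+\frac2{m-2})^{m-2}\le e^2$ and $m\ge14$. Hence $\mathbb EN\ge m/32$. Changing the level of one neuron changes $N$ by at most 2. McDiarmid's inequality bounds the first probability by $\exp(-2(m/64)^2/(4m))=e^{-m/8192}$.

The second bound is Hoeffding's inequality for $|\mathcal R|\sim\mathrm{Bin}(m,1/2)$.

For the third, $\mathbb P(|P_t|\ge Q)\le\binom mQm^{-Q}\le1/Q!\le2^{1-Q}$. Summing over the $m/2$ rounds gives $m2^{-Q}\le\delta/4$. ∎

**Lemma A.2.** Suppose $W=\frac\pi2U$ with $U\in\{-1,0,1\}^{m\times d}$, and $|a_r|\le\kappa$ for all $r$. On a single example $(x,y)$,

$$\frac{\partial L}{\partial a_r}=-\omega_rs_r(x)\qquad\text{with}\quad\kappa^5/2\le\omega_r\le3/2.$$

*Proof.* By Proposition 4.1 and the identity $y\chi_{u_r}(x)=\chi_{p_r}(x)$, the derivative is

$$(f(x)-y)c_r\chi_{u_r}(x)=-(1-yf(x))\,|c_r|\,s_r(x).$$

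The bounds follow from $|f(x)|\le m\kappa\le1/100$ and $0.9\kappa^5\le|c_r|\le1$. ∎

## B Warmup: The Population Process

*Proof of Lemma 5.1.* Let $\Phi_0=I$ and $\Phi_t=M_t\cdots M_1$. By (4), a neuron still tracked after round $t$ has error vector $\Phi_tp_r^{(0)}$, where $p_r^{(0)}$ is its initial error vector. We show that $\Phi_{m/2}=0$ with high probability.

**Independence.** Let $\mathcal F_t$ be generated by all the levels, the initial weights of the neurons in $P_1\cup\dots\cup P_t$, and the examples in steps 1–3 of rounds $1,\dots,t$.

By (2) and (3), a neuron's trajectory is determined by its own initial weights and bias, those examples, and the vectors $h_1,h_2,\dots$. The vector $h_t$ is determined by $y_{t,3}$ and the current weights of $P_t$. By induction, $h_1,\dots,h_t$ and $\Phi_t$ are $\mathcal F_t$-measurable.

Each initial entry $u_{r,j}$ is odd with probability $1/2$. So, conditionally on $\mathcal F_t$, the vectors $p_r^{(0)}$ for $r\notin P_1\cup\dots\cup P_t$ and the vectors $z_{t+1},z_{t+2},\dots$ are independent and uniform on $\mathbb F_2^d$.

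**Progress in a simple pair.** Condition on $\mathcal F_{2i-2}$. Suppose that pair $i$ is simple and that the image $V$ of $\Phi_{2i-2}$ is nonzero. Let $p$ and $p'$ be the error vectors, at the start of round $2i-1$, of the pivots of rounds $2i-1$ and $2i$. They are independent and uniform on $V$. With probability at least $1/4$, we have $p\ne0$ and $p'\ne p$. Assume this holds.

With a single pivot, $\operatorname{sign}(h_t)$ equals that pivot's vector $u_r$ up to sign. Thus $v_{2i-1}=p+\mathbf 1_A$. Since $p\ne0$, the event $\langle p,z_{2i-1}\rangle=1$ has probability $1/2$. On this event,

$$M_{2i-1}p=p+v_{2i-1}=\mathbf 1_A.$$

The second pivot then gives

$$v_{2i}=M_{2i-1}p'+\mathbf 1_A=M_{2i-1}(p+p').$$

If $v_{2i}=0$, then $M_{2i}v_{2i}=0$. Otherwise $\langle v_{2i},z_{2i}\rangle=1$ with probability $1/2$, and in that case $M_{2i}v_{2i}=v_{2i}+v_{2i}=0$.

Altogether, with conditional probability at least $1/16$, the map $M_{2i}M_{2i-1}$ annihilates the nonzero vector $p+p'\in V$. Then $\operatorname{rank}\Phi_{2i}<\operatorname{rank}\Phi_{2i-2}$.

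**Summing the progress.** Put $Y_i=2^{\operatorname{rank}\Phi_{2i}}-1$. This sequence never increases, and it shrinks by at least half whenever the rank drops. For a simple pair, we obtain

$$\mathbb E[Y_i\mid\mathcal F_{2i-2}]\le\tfrac{31}{32}Y_{i-1},$$

which also holds when $Y_{i-1}=0$. Markov's inequality gives

$$\mathbb P(\Phi_{m/2}\ne0\mid\mathcal F_0)\le\mathbb E[Y_{m/4}\mid\mathcal F_0]\le2^de^{-N/32}.$$

By Lemma A.1, the conclusion of the lemma fails with probability at most

$$e^{-m/8192}+2^de^{-m/2048}+e^{-m/8}.$$

This is at most $\delta/4$ under Condition 4.2. ∎

## C Stochastic Sign GD

*Proof of Lemma 5.2.* We drop the index $t$, and write $P=P_t$ and $\ell=m+1-t$. Since $m\ge d$,

$$m\kappa\le10^{-2},\qquad d\kappa\le10^{-2},\qquad md^3\kappa^2\le10^{-4}.\tag{6}$$

In each step, both gradients are evaluated before either layer changes.

**Steps 1 and 2.** By Lemma A.2, step 1 sets $a_r=\kappa s_r(x_1)$. The same lemma shows that in step 2 the argument of $\operatorname{sign}_2$ is

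$$2s_r(x_1)-\omega_rs_r(x_2).$$

If the two verdicts agree, its absolute value is $2-\omega_r<2$, and $a_r$ becomes 0. If they disagree, it equals $(2+\omega_r)s_r(x_1)$, and $a_r$ becomes $-\kappa s_r(x_1)$. After step 2 we therefore have

$$a_r=\kappa e_r,\qquad W=\kappa^6U.$$

**Steps 3 to 5.** At the start of each of these steps, $W=\kappa^6U$ and $|a_r|\le\kappa+2\kappa^{-2}\le3\kappa^{-2}$. The pre-activation of neuron $r$ is $\kappa^5(\ell_r+\kappa\langle u_r,x\rangle)$. Its absolute value is at most $2m\kappa^5\le\kappa^4/50$. Using $|\sin z-z|\le|z|^3/6$ and (6), we get

$$\big|\kappa^{-5}\sin(\langle w_r,x\rangle+b_r)-\ell_r\big|\le d\kappa+\kappa^7\le\frac1{50},\qquad|f(x)|\le m\cdot3\kappa^{-2}\cdot\frac{\kappa^4}{50}\le\kappa.$$

Since $f(x)-y=-y(1-yf(x))$, it follows that

$$\frac{\partial L}{\partial a_r}=-y\kappa^5(\ell_r+\xi_r),\qquad|\xi_r|\le\frac1{50}+2m\kappa\le\frac1{25}.\tag{7}$$

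Step 3 thus adds $\kappa^{-2}y_3$ to $a_r$ exactly when $\ell_r\ge\ell$. Step 4 adds $\kappa^{-2}y_4$ exactly when $\ell_r>\ell$. At this point $a_r=\kappa e_r+\kappa^{-2}n_r$, where

$$n_r=\begin{cases}0,&\ell_r<\ell,\\y_3,&\ell_r=\ell,\\y_3+y_4\in\{-2,0,2\},&\ell_r>\ell.\end{cases}$$

In step 5, the second-layer argument $a_r+\partial L/\partial a_r$ is within 1 of $\kappa^{-2}n_r$, by (7). It passes the threshold $\frac32\kappa^{-2}$ exactly when $|n_r|=2$. In that case the update cancels the term $\kappa^{-2}n_r$.

The first-layer argument in step 5 is $\kappa^{-3}u_{r,j}+\partial L/\partial w_{r,j}$, and

$$|\partial L/\partial w_{r,j}|\le|f(x)-y|\,|a_r|\le6\kappa^{-2}\le\kappa^{-3}/10.$$

Its thresholded sign is therefore $u_{r,j}$. After step 5,

$$a_r=\kappa e_r+\kappa^{-2}y_3\mathbb 1\{r\in P\},\qquad W=-\kappa U.\tag{8}$$

**Step 6.** The pre-activations are now $g_r(x)=-\kappa\langle u_r,x\rangle+b_r$. Since $b_r\le\kappa^4$, we have $|g_r(x)|\le2d\kappa$. Taylor's theorem gives

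$$\big|\kappa^{-1}\sin g_r(x)+\langle u_r,x\rangle\big|\le\kappa^3+2d^3\kappa^2,\qquad|1-\cos g_r(x)|\le2d^2\kappa^2.\tag{9}$$

By (8),

$$\kappa(f(x)-y)=\kappa^{-1}y_3\sum_{r\in P}\sin g_r(x)+\kappa^2\sum_{r=1}^me_r\sin g_r(x)-\kappa y.$$

Combining this with the first bound in (9), with $|P|\le m$, and with (6), we obtain

$$\big|\kappa(f(x)-y)+\langle h,x\rangle\big|\le m\kappa^3+2md^3\kappa^2+m\kappa^2+\kappa\le\frac1{50}.$$

Since $|\langle h,x\rangle|\le md$, the second bound in (9) gives, for every $r$,

$$\big|\kappa(f(x)-y)\cos g_r(x)+\langle h,x\rangle\big|\le\frac1{50}+2md^3\kappa^2\le\frac1{25}.$$

For $r\notin P$ we have $a_r=\kappa e_r$. Hence

$$\frac{\partial L}{\partial w_{r,j}}=\frac{e_r}B\sum_{(x,y)\in S}\kappa(f(x)-y)\cos g_r(x)\,x_j=-e_r\big((\Sigma h)_j+\xi_{r,j}\big),\qquad|\xi_{r,j}|\le\frac1{25}.$$

Under (5), this derivative is within $0.29$ of the integer $-e_rh_j$. Its sign with threshold $1/2$ is therefore $-e_r\operatorname{sign}(h_j)$. Step 6 then gives

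$$w_r=-\kappa\big(u_r-e_r\operatorname{sign}(h)\big)\qquad\text{for all }r\notin P.\tag{10}$$

Whether or not (5) holds, step 6 moves each entry of $W$ by $0$ or $\pm\kappa$. All entries, including those of the pivots, now lie in $\{0,\pm\kappa,\pm2\kappa\}$. The step also sets $a=0$.

**Steps 7 and 8.** Since $a=0$, we have $\nabla_WL=0$, and the argument of the sign is $W$ itself. Step 7 sends $\pm2\kappa$ to 0 and leaves the other entries unchanged. Step 8 sends $\pm\kappa$ to $\mp\pi/2$ and fixes 0. The network is standard again. Under (5), these two steps turn (10) into

$$w_r=\frac\pi2\operatorname{fold}\big(u_r-e_r\operatorname{sign}(h)\big),$$

which is (3). ∎

*Proof of Lemma 5.3.* Condition on the initialization and on all batches of size one. This fixes every $h_t$ of the population process. In both versions of the algorithm, each large batch still consists of $B$ independent examples.

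By Lemma A.1, outside an event of probability $\delta/4$, we have $|P_t|\le Q$ for all $t$. Then $\|h_t\|_2^2\le Q^2d$.

For fixed $t$ and $j$,

$$(\Sigma_th_t-h_t)_j=\frac1B\sum_x\sum_{i\ne j}h_{t,i}\,x_ix_j,$$

where $x$ ranges over the batch. The $B(d-1)$ products $x_ix_j$ in this sum are independent uniform signs. By Hoeffding's inequality, the expression exceeds $1/4$ in absolute value with probability at most $2\exp(-B/(32Q^2d))$.

A union bound over $j\in[d]$ and $t\le m/2$ gives $md\exp(-B/(32Q^2d))$, which is at most $\delta/4$ under Condition 4.2. The union bound needs no independence between rounds, so it also covers the reuse version. ∎

## D Readout and Proof of the Main Theorem

*Proof of Lemma 5.4.* Let $x_0$ be the input used in (R1). By Lemma A.2, this step sets $a_r=\kappa s_r(x_0)$.

Consider an iteration of (R2) with input $x$, and assume inductively that $a_r\in\{0,\kappa s_r(x_0)\}$ for all $r$. Then Lemma A.2 applies, and there are two cases.

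- If $a_r=0$, the argument of $\operatorname{sign}_2$ has absolute value at most $3/2$. So $a_r$ stays 0.
- If $a_r=\kappa s_r(x_0)$, the argument is $2s_r(x_0)-\omega_rs_r(x)$. The weight is unchanged when $s_r(x)=s_r(x_0)$, and becomes 0 otherwise.

A good neuron has constant verdict, so it keeps the weight $\kappa\operatorname{sign}(c_r)$. Any other neuron has independent uniform verdicts, so it keeps a nonzero weight with probability $2^{-Q}$. With probability at least $1-m2^{-Q}\ge1-\delta/4$, only the good neurons have nonzero weights after (R2).

Lemma A.2 also applies at the start of each iteration of (R3), so the loss derivative is at most $3/2$ in absolute value. The ridge term is $4\operatorname{sign}(a_r)$. The thresholded sign is therefore $\operatorname{sign}(a_r)$, and the update is $a_r\leftarrow-\eta\operatorname{sign}(a_r)$. The first iteration negates the weights. The second restores their signs and gives the nonzero weights magnitude $2\kappa^{-5}$. ∎

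*Proof of Theorem 4.3.* The network is initially standard. By Lemma 5.2, it is standard after every round. The readout uses fresh examples, so the events of Lemmas 5.1, 5.3 and 5.4 hold together with probability at least $1-\delta$. Assume that they do.

We claim that after round $t$, the network agrees with the population process on every neuron outside $P_1\cup\dots\cup P_t$. This is true for $t=0$. Suppose it is true for $t-1$. The pivot sets are disjoint, so the two processes agree on $P_t$ and have the same $h_t$. They also have the same $e_r$ for every tracked neuron. Condition (5) holds by Lemma 5.3, and Lemma 5.2 then gives the claim for $t$.

By Lemma 5.1, the network has at least $m/4$ good neurons when the readout begins. By Lemma 5.4, exactly the good neurons end with nonzero output weights. Proposition 4.1 now gives, for every $x\in\{-1,1\}^d$,

$$f(x)=\Gamma\prod_{j\in A}x_j,\qquad\Gamma=2\kappa^{-5}\sum_{r\text{ good}}|c_r|\ge2\kappa^{-5}\cdot\frac m4\cdot0.9\kappa^5\ge\frac m4.\qquad∎$$
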